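\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmax}{t_{\max}}
\newcommand{\tavg}{t_{\mathrm{avg}}}
\DeclareMathOperator{\tr}{tr}

\title{FedInvariant: The Price of Fair and Strategy-Proof\\ Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous federated learning (AFL) saves time by letting fast clients do more of the work. Ma, Tu, Chen and Reddi asked for AFL aggregation that is also fair to slow clients and gives no client a reason to throttle. They measured both properties by a client's share of the aggregation weight. We measure them on the trained model, and we determine what they cost in wall-clock time. Under the standard assumptions of smooth non-convex optimization, they cost the whole advantage of asynchrony. Every randomized algorithm that is fair and strategy-proof, even only for each client's own accuracy, needs time $\Omega(\tmax L\Delta\sigma^2/(n\eps^2))$ for some assignment of the given speeds to the $n$ clients. Here $\tmax$ is the slowest client's time per gradient. This is the leading term of synchronous minibatch SGD, and up to $n$ times that of known asynchronous methods. The advantage can be recovered when the gradient noise has known covariance bounds $\Sigma_i$ and more than two moments. For this setting we give FedInvariant, an aggregation rule whose output has exactly the same law under all speeds and all adaptive delays. We prove that it is asymptotically optimal, including the constant. The smallest possible worst-case slowdown is $\min\{\tr W: W\succeq\Sigma_i/\tr\Sigma_i\text{ for all }i\}$, which equals one exactly when the $\Sigma_i$ are proportional.
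\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

In federated learning (FL), $n$ clients with different data and different hardware train one model. Suppose client $i$ needs $t_i$ seconds per stochastic gradient, and write $\tmax$ and $\tavg$ for the maximum and the mean of these times. Consider an $L$-smooth objective with initial gap $\Delta$ and gradient variance $\sigma^2$. Synchronous minibatch SGD reaches squared gradient norm $\eps$ in time of order
\begin{equation}\label{eq:sync}
\frac{L\Delta}{\eps}\Big(\tmax+\tmax\frac{\sigma^2}{n\eps}\Big).
\end{equation}
Collecting gradients asynchronously improves this to
\begin{equation}\label{eq:async}
\frac{L\Delta}{\eps}\Big(\tmax+\tavg\frac{\sigma^2}{n\eps}\Big),
\end{equation}
as shown in \cite{malenia}. With one straggler and small $\eps$, the gain is a factor of order $n$.

The synchronous method has a property that is easy to overlook: its output does not depend on who is fast. No client is served worse for having slow hardware, and none can change the model by pretending to be slow. Ma et al.\ \cite{ma} posed the problem of keeping these guarantees in AFL. Their rule, FedStaleWeight, scales updates by expected staleness. The aim is that each client's share of the total weight is $1/n$, whatever speed it reports.

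A share of the weight is a proxy for what the client cares about, which is the model. Equal shares fix the mean of an aggregate. Its covariance and higher moments still depend on the speeds, and they affect where training ends. We therefore ask the question for the model itself. How fast can learning be if no client's outcome may depend on its speed?

\subsection{Our Contribution}

\begin{enumerate}[leftmargin=2em]
\item We show that fairness and strategy-proofness for each client's own accuracy already force the \emph{entire law} of the trained model to be independent of the speeds (Lemma~\ref{lem:inv}).
\item We prove that, under the standard assumptions, such algorithms \emph{cannot beat synchronous SGD} (Theorem~\ref{thm:main}). The bound covers all randomized algorithms and tolerates approximate independence. Its leading term persists when every local loss is smooth and the clients are nearly identical.
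\item Given covariance bounds and any moment of order above two, we determine the \emph{exact price} of the two requirements (Theorems~\ref{thm:upper} and~\ref{thm:price}). In the optimal aggregation time, a trace is replaced by a largest generalized eigenvalue. The moment condition is sharp: in dimension one the price is $1$ with more than two moments and $\Theta(n)$ with two.
\item We turn the optimal aggregation rule into training algorithms (Theorem~\ref{thm:conv}). When the clients share a covariance bound of trace $\sigma^2$, we recover the leading term of \eqref{eq:async}, and no coalition can alter the law of the trajectory through timing.
\end{enumerate}

\section{Related Work}

{\bf Asynchronous FL.} The best time bounds for heterogeneous clients impose no incentive constraint.
\begin{itemize}[leftmargin=1em]
\item \emph{FedBuff and FedStaleWeight:} Nguyen et al.\ \cite{fedbuff} introduced buffered aggregation. Ma et al.\ \cite{ma} added the throttling model and the staleness weights from which we start. Their convergence bound contains a term that does not vanish with the step size.
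\item \emph{Malenia SGD:} Tyurin and Richt\'arik \cite{malenia} attain \eqref{eq:async} and prove it optimal among zero-respecting methods when only the average loss is assumed smooth. Tyurin \cite{tyurin} treats time-varying speeds.
\item \emph{Ringleader and Rescaled ASGD:} Maranjyan and Richt\'arik \cite{ringleader} reach \eqref{eq:async} without synchronization, under a stronger smoothness condition. Mahran et al.\ \cite{rescaled} reach its leading term with step sizes proportional to $t_i$. These methods remove the bias toward fast clients from the objective. Theorem~\ref{thm:main} shows that no method this fast can remove the effect of speed from the model.
\end{itemize}

{\bf Incentives in FL.} Other mechanisms address free riding \cite{fact} or manipulated gradient values \cite{chakarov}. Our clients control only timing, and there are no payments. We know of no earlier lower bound on the time that fairness and strategy-proofness cost in this setting.

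{\bf Techniques.} The proofs borrow from three areas.
\begin{itemize}[leftmargin=1em]
\item \emph{Oracle lower bounds:} Random rotations with a soft projection come from Carmon et al.\ \cite{carmon}. Rarely revealed gradients and smooth progress gates come from Arjevani et al.\ \cite{arjevani}. Our hard function offers two exits at each level, so that the output records the choices made.
\item \emph{Fingerprinting:} We count the clients' influence on these choices using a random bias for each level, as in fingerprinting arguments \cite{tardos,buv}.
\item \emph{Exact simulation:} Dughmi et al.\ \cite{dughmi} used Bernoulli factories \cite{nacu} to make incentive constraints hold exactly, and we follow that idea. Our sampler combines Lindeberg's replacement method, randomized telescoping \cite{rhee} and unbiased estimation after sequential stopping \cite{gms}. Chen et al.\ \cite{chen} found a related contrast between light and heavy tails in sampling with stochastic gradients.
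\end{itemize}

\section{Preliminaries}

\subsection{Asynchronous FL Setting}

An \emph{instance} consists of losses $F_1,\dots,F_n:\R^d\to\R$ and their stochastic gradient oracles $g_i$. The objective is $f=\frac1n\sum_iF_i$. The server may ask client $i$ for a gradient at any point and receives a fresh sample $t_i$ seconds later. Each client handles one request at a time, and requests may be cancelled. As in \cite{malenia}, communication and server computation are free.

An algorithm may be randomized and may know the speed profile $t=(t_1,\dots,t_n)\in(0,\infty)^n$. It stops at a random time and outputs $\hat w$. It is \emph{$\eps$-accurate} on a class of instances if $\E\|\nabla f(\hat w)\|^2\le\eps$ for every instance and profile. We write $T(t)$ for its worst-case expected time over the class, assumed finite. An \emph{aggregation rule} is defined in the same way, except that it is given a point $w$ and must output $\hat g$ with $\E\|\hat g-\nabla f(w)\|^2\le\eps$.

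\subsection{Defining Fairness on the Trained Model}

As in \cite{ma}, a client can imitate any slower speed. Let client $i$ have utility $u_i(\hat w)$. An algorithm is
\begin{itemize}[leftmargin=1em]
\item \emph{strategy-proof} if increasing $t_i$ never increases $\E u_i(\hat w)$, so that throttling does not pay;
\item \emph{fair} if increasing $t_i$ never decreases $\E u_i(\hat w)$, so that slow hardware is not penalized;
\item \emph{speed-invariant} if the law of its output does not depend on $t$.
\end{itemize}
Each condition is required on every instance, and the first two for every client. Together, the first two are the analogue for outcomes of the constant share sought in \cite{ma}. The natural utility is \emph{own accuracy}, $u_i=\varphi\circ F_i$, where $\varphi$ is any fixed bounded $C^1$ function with $\varphi'<0$. Speed-invariance implies fairness and strategy-proofness for all utilities. Lemma~\ref{lem:inv} gives two converses.

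\subsection{The Shape of the Aggregation Error}

Suppose the noise covariance of client $i$ is at most a known matrix $\Sigma_i\succ0$. After $T$ seconds, the average of the clients' sample means has covariance about $\sum_it_i\Sigma_i/(n^2T)$ in the worst case. An ordinary rule waits until the trace of this matrix is $\eps$. A speed-invariant rule must use one error covariance $\eps V$ for all $t$, where $V\succ0$ and $\tr V=1$. We call such a $V$ a \emph{shape}. The rule has to wait until the matrix is dominated by $\eps V$. This suggests the times $\Lambda_*(t)/\eps$ and $\Lambda_V(t)/\eps$, where
\[
\Lambda_*(t)=\frac1{n^2}\tr\sum_it_i\Sigma_i,\qquad
\Lambda_V(t)=\frac1{n^2}\lambda_{\max}\Big(V^{-1/2}\sum_it_i\Sigma_i\,V^{-1/2}\Big).
\]
Taking traces in $\sum_it_i\Sigma_i/n^2\preceq\Lambda_V(t)V$ gives
\begin{equation}\label{eq:order}
\Lambda_V(t)\ge\Lambda_*(t)\ge\tmax\min_i\tr\Sigma_i/n^2 .
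\end{equation}
The price will turn out to be
\begin{equation}\label{eq:Pi}
\Pi=\min\{\tr W:\ W\succeq\Sigma_i/\tr\Sigma_i\ \text{ for all } i\}.
\end{equation}

\section{Algorithm}\label{sec:alg}

Fix a point $w$, an accuracy $\eps$, a shape $V$ and a slack $\eta\in(0,1)$. Write $\mu_i=\nabla F_i(w)$. In this section the normalized noise $\Sigma_i^{-1/2}(g_i(w)-\mu_i)$ has norm at most $K\ge1$ and an unknown covariance $C_i\preceq I$. Appendix~\ref{app:moments} handles unbounded noise.

\subsection{Calibrating Client Updates}\label{sec:cal}

The server first converts gradients into updates whose covariance it knows exactly. Set
\[
A=\lceil8K^2/\eta\rceil,\qquad m_0=\lceil64AK^4/\eta^2\rceil,\qquad m=\lceil6Am_0/\eta\rceil .
\]
A \emph{probe} is the average of $\frac12\Sigma_i^{-1/2}(g-g')(g-g')^\top\Sigma_i^{-1/2}$ over $m_0$ fresh pairs of gradients. It is \emph{bad} if its largest eigenvalue exceeds $1+\eta/2$.

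Draw one probe $Y_0$. Then draw further probes until their number $N$ first equals $A(1+S)$, where $S$ counts the bad ones among them. Let $Y_1$ be the first of these bad probes, or $0$ if there is none. Put
\[
\tilde C=Y_0\mathbf 1\{Y_0\text{ is not bad}\}+\frac{(2A-1)S}{A(N-1)}\,Y_1 .
\]
Let $\bar g$ be the mean of $m$ further gradients and let $e$ be uniform on $\{\pm1\}^d$. The \emph{calibrated update} is
\[
X=\bar g+m^{-1/2}\,\Sigma_i^{1/2}\big((1+\eta)I-\tilde C\big)^{1/2}e .
\]
Lemma~\ref{lem:cal} shows that it is well defined and satisfies
\begin{equation}\label{eq:cal}
\E X=\mu_i,\qquad \operatorname{Cov}X=\Omega_i:=\frac{1+\eta}{m}\Sigma_i,\qquad
\|\Omega_i^{-1/2}(X-\mu_i)\|\le K_1:=K\sqrt m+\sqrt d .
\end{equation}

\subsection{Deriving Quotas From Staleness}

Let $\tilde t$ be the declared or previously measured profile. Let $c_0\ge1$ be the universal constant of Lemma~\ref{lem:exact}, and set $h=\sqrt{\eta/(6d)}$ and $k_0=\lceil(4c_0dK_1^3/(\eta h^3))^2\rceil$. Before any gradient is drawn, client $i$ gets the quota
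\begin{equation}\label{eq:quota}
k_i=k_0+\Big\lceil\frac{(1+\eta)^2\Lambda_V(\tilde t)}{\eps\,m\,\tilde t_i}\Big\rceil,
\qquad\text{which ensures}\qquad
\sum_i\frac{\Omega_i}{n^2k_i}\preceq\frac{\eps V}{1+\eta}.
\end{equation}
Only the ratios of the $\tilde t_i$ matter. For a buffer of size $b$, Ma et al.\ derive that $b\,\E[\tau_i]+1$ is proportional to $t_i$, where $\tau_i$ is the staleness of client $i$. So the quotas can be computed from staleness, and as $\eps\to0$ the weights $1/(nk_i)$ become proportional to those of FedStaleWeight.

\subsection{Removing the Remaining Dependence on Speed}\label{sec:split}

Change coordinates linearly so that $\eps V/(1+\eta)=I$, keeping the symbols $X$, $\mu_i$ and $\Omega_i$. The norm bound in \eqref{eq:cal} is unaffected. Let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+\|z\|^2/h^2})$.

A \emph{configuration} is a list of slots, each with an owner and a weight $\alpha$. Initially client $i$ owns $k_i$ slots of weight $1/(nk_i)$. The \emph{estimate} of a configuration is
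\[
\sum_{\text{slots}}\alpha X+G+U,\qquad G\sim N\Big(0,\ I-\sum_{\text{slots}}\alpha^2\Omega_{\text{owner}}\Big),\qquad U\sim\rho,
\]
where each slot holds a calibrated update of its owner and all terms are independent. Its mean and covariance do not depend on the quotas. It remains to correct the rest of its law.

A \emph{split} replaces a slot by two slots of half the weight. In phase $\ell=1,2,\dots$, every slot present at the start of the phase is split, one at a time. Number all splits $j=1,2,\dots$. If split $j$ acts on a slot with owner $i$ and weight $\alpha$, set
\[
r_j=\alpha K_1\|\Omega_i\|^{1/2},\qquad \delta_j=c_0(r_j/h)^3 .
\]
Also set $\delta_0=1-\sum_{j\ge1}\delta_j$ and $P_j=\delta_0+\dots+\delta_j$. The limit of all splits does not depend on the quotas, but it would take infinitely many samples. The server reproduces its law by examining at most one random split.

Given split $j$ and $s\in[0,1]$, let $\Gamma=\alpha^2\Omega_i/2$. Let $Y$ be the weighted sum of updates in all other slots, plus an independent centered Gaussian. The covariance of this Gaussian is that of $G$ before the split, plus $s\Gamma$. Take three more updates $X,X',X''$ from client $i$. Put $\bar X=(X+X')/2$, $v=\alpha(X-X')/2$ and $\rho_x(z)=\rho(z-Y-\alpha x)$, and define
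\begin{align}
B&=\tfrac{1-s}2(\rho_X+\rho_{X'})+s\rho_{\bar X},\label{eq:B}\\
D&=\rho_{\bar X}-\tfrac12(\rho_X+\rho_{X'})+\tfrac12\langle\nabla^2B,\Gamma\rangle-\tfrac12\langle\nabla^2\rho_{X''},\Gamma-vv^\top\rangle .\label{eq:D}
\end{align}
Lemma~\ref{lem:exact} shows that $\int D=0$ and $|D|\le\delta_jB$.

\subsection{Algorithm}

Clients simply stream stochastic gradients at $w$ until told to stop. The server runs Algorithm~\ref{alg:server}.

\begin{algorithm}[ht]
\caption{\texttt{FedInvariant-server}}\label{alg:server}
\DontPrintSemicolon
\textbf{Input:} point $w$, accuracy $\eps$, shape $V$, slack $\eta$, profile $\tilde t$\;
Compute the quotas \eqref{eq:quota} and draw $j\ge0$ with probability $\delta_j$\;
Broadcast $w$ and buffer gradients until the calibrated updates needed below are complete\;
\eIf{$j=0$}{let $\hat g$ be the estimate of the initial configuration\;}{
draw $s$ uniformly from $[0,1]$ and form $B,D$ by \eqref{eq:B} and \eqref{eq:D}\;
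draw $\hat g$ from the density $B+(P_{j-1}+s\delta_j)D/\delta_j$, by rejection from $B$\;}
\textbf{Output:} $\hat g$, in the original coordinates\;
\end{algorithm}

\section{Theoretical Results}

This section states the results. All proofs are in the appendix.

\textbf{Notation.} For a profile $t$, let $t^{(i)}$ be any rearrangement of $t$ that gives client $i$ the time $\tmax$. Matrix norms are operator norms. Each result uses some of the following assumptions.

\begin{assumption}\label{as:var}
(Unbiased gradients, bounded variance) $\E g_i(w)=\nabla F_i(w)$ and $\E\|g_i(w)-\nabla F_i(w)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:smooth}
(Smooth objective) $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:local}
(Smooth, similar clients) Each $\nabla F_i$ is $L$-Lipschitz and $\|\nabla F_i-\nabla f\|\le\zeta$.
\end{assumption}
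\begin{assumption}\label{as:shape}
(Known noise bounds) There are known $\Sigma_i\succ0$, $p\in(2,\infty]$ and $K\ge2\sqrt d$ such that, for all $w$, the vector $\Sigma_i^{-1/2}(g_i(w)-\nabla F_i(w))$ has mean zero, covariance at most $I$ and $L^p$ norm at most $K$.
\end{assumption}

The first two results concern the class defined by Assumptions~\ref{as:var}--\ref{as:smooth} and the class defined by Assumptions~\ref{as:var}--\ref{as:local}. The constants are positive and the dimension is unrestricted. An instance is \emph{interior} if it stays in the class when $\sigma,L,\Delta,\zeta$ are halved.

\begin{lemma}\label{lem:inv}
An algorithm that is strategy-proof for all bounded utilities is speed-invariant. An algorithm that is fair and strategy-proof for own accuracy is speed-invariant on all interior instances.
\end{lemma}

\begin{theorem}[No gain from asynchrony]\label{thm:main}
There is a universal $c>0$ with the following property. Let $\eps\le cL\Delta$ and fix a profile $t$. Consider an $\eps$-accurate algorithm whose output laws under $t^{(1)},\dots,t^{(n)}$ are pairwise within total variation distance $\delta$ on every interior instance.
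\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For the class of Assumptions~\ref{as:var}--\ref{as:local}, if $\eps\le c\zeta^2$ and $\delta\le1/(8n)$, then
\[
\frac1n\sum_{i=1}^nT(t^{(i)})\ge c\,\tmax\frac{L\Delta\sigma^2}{n\eps^2}.
\]
\item For the class of Assumptions~\ref{as:var}--\ref{as:smooth}, if $\delta\le1/2$, then
\[
\frac1n\sum_{i=1}^nT(t^{(i)})\ge c\,\tmax\frac{L\Delta}{\eps}\Big(1+\frac{\sigma^2}{n\eps}\Big).
\]
\end{enumerate}
In particular, both bounds hold for the algorithms of Lemma~\ref{lem:inv}.
\end{theorem}

Synchronous minibatch SGD is speed-invariant and has time \eqref{eq:sync}. It is therefore minimax optimal in (b). It is also optimal in (a) whenever $\sigma^2\ge n\eps$, which is the only regime where \eqref{eq:sync} and \eqref{eq:async} differ in order. If the algorithm treats clients symmetrically, the left-hand sides equal $T(t)$. In general the average is needed, since fixed quotas can be tuned to one profile.

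We now turn to Assumption~\ref{as:shape}. Limits $\eps\to0$ are taken with $n,d,K,p$ and the $\Sigma_i$ fixed. By \emph{adaptive delays} we mean that clients may collude, inspect their gradients and hold them for any finite time. They must still deliver them in order and unaltered.

\begin{theorem}[Speed-invariant aggregation]\label{thm:upper}
Under Assumption~\ref{as:shape}, for every shape $V$ there are $\eps$-accurate aggregation rules whose output law is the same for all speeds, all declared profiles and all adaptive delays. With truthful clients they have the following times.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $p=\infty$, then for any $\eta\in(0,1)$ we can achieve
\[
T(t)\le(1+\eta)\frac{\Lambda_V(t)}{\eps}+C\,\tmax\log(2n),
\]
where $C$ is a fixed polynomial in $d,K,1/\eta$. The output is $\nabla f(w)+Z$, where $Z$ has a fixed centered law with all moments finite and covariance at most $\eps V$.
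\item For every $p>2$ we can achieve $T(t)\le(1+o(1))\Lambda_V(t)/\eps$ as $\eps\to0$, uniformly in $t$.
\end{enumerate}
\end{theorem}

Without the invariance requirement, the optimal aggregation time is $(1+o(1))\Lambda_*(t)/\eps$ (Appendix~\ref{app:price}). So we define the \emph{price} of a family of rules, one for each $\eps$, as $\limsup_{\eps\to0}\sup_t\eps T(t)/\Lambda_*(t)$.

\begin{theorem}[The exact price]\label{thm:price}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Under Assumption~\ref{as:shape}, for every speed-invariant $\eps$-accurate aggregation rule and every $\eta\in(0,1)$, there is a shape $V$ such that
\[
T(t)\ge(1-\eta)\frac{\Lambda_V(t)}\eps-\frac2\eta\tmax\qquad\text{for all }t .
\]
The same holds for learning algorithms on the losses $\frac12\|w-\mu_i\|^2$ with $\|\Sigma_i^{-1/2}\mu_i\|_\infty\le1$.
\item Under Assumption~\ref{as:shape}, the smallest price of speed-invariant aggregation is $\Pi$. It satisfies $1\le\Pi\le\min(n,d)$, and $\Pi=1$ if and only if the $\Sigma_i$ are proportional.
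\item Under Assumption~\ref{as:var} alone, with $d=1$ and $\Sigma_i=\sigma^2$, the smallest price lies between $n/32$ and $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{as:shape} hold with $p=\infty$. There are $\eps$-accurate algorithms with the following times. The law of their whole trajectory is the same for all speeds, declared profiles and adaptive delays.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Under Assumption~\ref{as:smooth}, if $\tr\Sigma_i\le\sigma^2$ for all $i$ and $\eps\le L\Delta$, then
\[
T(t)=O\Big(\frac{L\Delta}\eps\Big(C\tmax\log(2n)+\Pi\,\tavg\frac{\sigma^2}{n\eps}\Big)\Big),
\]
with $C$ polynomial in $d,K$. For $2<p<\infty$ the same holds for all sufficiently small $\eps$.
\item Suppose $f$ is smooth and strongly convex, with a Lipschitz Hessian and a minimizer of bounded norm, all with fixed constants. Then $T(t)\le(1+o(1))\Lambda_V(t)/\eps$ for any chosen shape $V$.
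\end{enumerate}
\end{theorem}

So $\Pi$ is also the exact price of learning on any class as in (b) that contains the quadratics of Theorem~\ref{thm:price}(a).

\section{Discussion}

Whether AFL can be fair and strategy-proof at full speed depends on what is known about the noise. A variance bound alone leaves no room to improve on synchronous training. Covariance bounds and slightly lighter tails reduce the price to $\Pi$. This price is one when the clients are noisy in the same directions. It approaches $\min(n,d)$ when their noise concentrates on as many different axes as possible. Staleness weights remain the right first-order rule, but they must be combined with committed quotas and a correction to the law of the error.

FedInvariant establishes what is achievable and is not yet a practical method. It uses exact real arithmetic, tracks which client sent each gradient, and collects the gradients of one step at a common point, as Malenia SGD does. Its constant $C$ is large, and we have run no experiments. Our utilities also ignore the costs of computing and waiting. Two questions remain open: the best dependence of $C$ on $d$, and the optimal time under Assumption~\ref{as:local} when $\delta$ is much larger than $1/n$.

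\appendix
\section*{Appendix}

Symbols introduced within a section of the appendix are local to it. We often use that client $i$ returns at most $T(t)/t_i$ gradients in expectation.

\section{Proof of Lemma~\ref{lem:inv}}

It suffices to compare profiles $t,t'$ that differ in one coordinate $i$. Fix an instance and let $Q,Q'$ be the two output laws. For the first claim, apply strategy-proofness to $u$ and to $-u$.

For the second claim, let the instance be interior and let $u$ be smooth with compact support. For small $\gamma>0$, replace $F_i$ by $F_i+\gamma u$ and $g_i$ by $g_i+\gamma\xi\nabla u/q$. Here $q=\gamma^{3/2}$ and $\xi$ is a fresh Bernoulli$(q)$ variable. The new oracle is unbiased and its variance grows by $O(\gamma^{1/2})$, so the new instance lies in the class.

Runs on the two instances can be coupled to agree until some $\xi$ equals one. This happens with probability at most $qT(t)/t_i=o(\gamma)$. Since $\varphi$ is bounded and $C^1$, the expected accuracy of client $i$ on the new instance under $t$ is
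\[
\int\varphi(F_i)\,dQ+\gamma\int\varphi'(F_i)\,u\,dQ+o(\gamma).
\]
The same holds under $t'$ with $Q'$. By fairness and strategy-proofness, the two accuracies agree for $\gamma=0$ and for all small $\gamma>0$. Hence $\int\varphi'(F_i)u\,dQ=\int\varphi'(F_i)u\,dQ'$ for every $u$. The function $\varphi'(F_i)$ is continuous and never zero, so $Q=Q'$. \qed

\section{Proof of Theorem~\ref{thm:main}}

The hard objective has $M$ levels, each with two hidden exit directions. A near-stationary point must use an exit at every level. Each client points to one exit per level, but a response shows this only rarely, and for at most one level. All constants in this section are universal.

\subsection{The hard function}

Let $s(x)=(1-(x-1)_+^3)_+^3$. This is a non-increasing $C^2$ function, equal to $1$ exactly on $(-\infty,1]$ and to $0$ exactly on $[2,\infty)$. Define
\[
\chi(x)=s(4-4x),\qquad \nu(x)=\int_x^\infty s(z+3)\,dz,\qquad \psi(x)=\int_0^xs(|z|-1)\,dz .
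\]
Then $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[\frac34,\infty)$. The function $\nu$ is non-increasing, vanishes on $[-1,\infty)$ and has slope $-1$ on $(-\infty,-2]$. The function $\psi$ has slope $1$ on $[-2,2]$ and slope $0$ outside $[-3,3]$.

For $y=(y_{j,a})\in\R^{2M}$, with $j\in[M]$ and $a\in\{0,1\}$, put
\[
h_j=s(y_{j,0})s(y_{j,1}),\qquad S_j=\sum_{k<j}h_k^2,\qquad b_{j,a}=-\chi(h_j^2-S_j)\,\psi(y_{j,a}).
\]
For $\theta\in[0,1]^M$ and a small constant $\kappa$, put
\[
P=\sum_j\big(h_j+\nu(y_{j,0})+\nu(y_{j,1})\big),\qquad
Q_\theta=\sum_j\big((1-\theta_j)b_{j,0}+\theta_jb_{j,1}\big),\qquad H_\theta=P+\kappa Q_\theta .
\]
Call the open set $\{h_j^2-S_j>\frac12\}$ \emph{region $j$}. On it, $h_j^2>\frac12>S_j$, so the regions are disjoint. Outside it, $b_{j,a}$ and its first two derivatives vanish. Inside it, $\|\nabla S_j\|^2=4\sum_{k<j}h_k^2\|\nabla h_k\|^2=O(1)$, and $\nabla^2S_j$ is block diagonal with bounded blocks. Hence
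\begin{equation}\label{eq:Qbound}
|Q_\theta|,\ \|\nabla Q_\theta\|,\ \|\nabla^2Q_\theta\|\le c_1 .
\end{equation}

Let $U\in\R^{d\times2M}$ have orthonormal columns $u_{j,a}$. With $R$ a large constant times $M$, define
\[
\pi(w)=s\Big(\frac{\|w\|}{2R}\Big)w,\qquad y(w)=U^\top\pi(w),\qquad
F_\theta(w)=H_\theta(y(w))+\tfrac12(\|w\|-R)_+^2 .
\]
The map $\pi$ is the identity for $\|w\|\le2R$ and satisfies $\|\pi\|\le4R$. Its first and second derivatives are $O(1)$ and $O(1/R)$.

\begin{lemma}\label{lem:hard}
The constants can be chosen so that $F_\theta$ is $O(1)$-smooth, $F_\theta(0)-\inf F_\theta\le2M$, and
\[
\|\nabla F_\theta(w)\|<\kappa/8\quad\Longrightarrow\quad\max_ay_{j,a}(w)>1\ \text{ for every }j .
\]
\end{lemma}

\begin{proof}
The Hessian of $P$ is block diagonal. So $\|\nabla^2H_\theta\|=O(1)$ and $\|\nabla H_\theta\|=O(\sqrt M)$, and smoothness follows from the chain rule. Also $F_\theta(0)=M$ and $F_\theta\ge-\kappa c_1\ge-1$.

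We claim that $\|\nabla H_\theta(y)\|\ge\kappa/2$ whenever some $h_k$ equals $1$. Every term of $P$ is non-increasing in every coordinate. Let $j$ be the first index with $h_j^2\ge\frac78$. There are three cases.
\begin{itemize}[leftmargin=1em]
\item Some coordinate is at most $-2$. Then $\|\nabla P\|\ge1$.
\item $S_j\ge\frac18$. The ratio $|s'|/s$ increases on $(1,2)$, so $|s'|\ge c_2s$ wherever $s\le(7/8)^{1/4}$. For each $k<j$ this applies to one factor of $h_k$, giving $\|\nabla h_k\|\ge c_2h_k$. Hence $\|\nabla P\|^2\ge c_2^2/8$.
\item Neither holds. Then $h_j^2-S_j>\frac34$ and both $y_{j,a}$ lie in $(-2,2)$. The partial derivatives of $H_\theta$ in $y_{j,0}$ and $y_{j,1}$ are at most $-\kappa(1-\theta_j)$ and $-\kappa\theta_j$.
\end{itemize}
The claim is immediate in the last case. In the first two it follows from \eqref{eq:Qbound} when $\kappa$ is small.

Next, $\langle\nabla H_\theta(y),y\rangle\ge-c_3M$. Indeed $x\nu'(x)\ge0$, and the rest of each partial derivative is bounded and vanishes unless its coordinate lies in $[-3,3]$.

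Now suppose $\|\nabla F_\theta(w)\|<\kappa/8$. If $\|w\|\ge2R$, the gradient has norm at least $R-O(\sqrt M)\ge1$. So $\|w\|<2R$, and $\pi$ is the identity near $w$. If $\|w\|>R$, the radial derivative is at least $\|w\|-R-c_3M/R$. Taking $R\ge8c_3M/\kappa$, we get $(\|w\|-R)_+<\kappa/4$. Therefore $\|\nabla H_\theta(y(w))\|<3\kappa/8$, and the claim gives $h_j<1$ for every $j$.
\end{proof}

\subsection{Clients, oracles and hidden directions}

Given $\Theta\in\{0,1\}^{n\times M}$ with rows $\theta_i$, give client $i$ the loss $F_{\theta_i}$. Since $F_\theta$ is affine in $\theta$, we have $f=F_{\bar\theta}$ for the mean row $\bar\theta$. The oracle returns the exact gradient, except that the contribution of $\kappa Q_{\theta_i}$ is multiplied by $\xi/q$, with a fresh $\xi\sim\mathrm{Bernoulli}(q)$. By \eqref{eq:Qbound}, its variance is $O((1-q)/q)$ and $\|\nabla F_i-\nabla f\|=O(1)$.

Rescale the argument and the values so that the losses are $L/2$-smooth and the threshold $\kappa/8$ becomes $4\sqrt\eps$. We keep writing $y(w)$ for the hidden coordinates of a point. The gap becomes $O(M\eps/L)$, the variance $O(\eps(1-q)/q)$ and the dissimilarity $O(\sqrt\eps)$. So the instance is interior for suitable $M\asymp L\Delta/\eps$ and $q\asymp\min(1,\eps/\sigma^2)$, and
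\begin{equation}\label{eq:Mq}
\frac Mq\ge c_4\frac{L\Delta}\eps\Big(1+\frac{\sigma^2}\eps\Big).
\end{equation}

Draw $U$ uniformly. A response \emph{reveals} $(j,a)$ if it has $\xi=1$, was requested at a point in region $j$, and comes from a client with $\theta_{ij}=a$.

\begin{lemma}\label{lem:hide}
For $d$ large enough, the following holds with probability at least $15/16$, for each $\Theta$ and each profile $t^{(i)}$. Every $(j,a)$ with $y_{j,a}(\hat w)>1$ has been revealed.
\end{lemma}

\begin{proof}
The bounds $T(t^{(i)})$ do not depend on $d$. By Markov's inequality, there is an $N$ independent of $d$ such that a run has more than $N$ responses with probability at most $1/32$.

Fix $(j,a)$. Consider a reference run with the same coins, in which the column $u_{j,a}$ is replaced by zero. At a point with $|y_{j,a}(w)|<1$, the functions $s$ and $\nu$ are constant near $y_{j,a}(w)$. So a response there agrees with the reference response unless it reveals $(j,a)$.

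Given the other columns, the reference run is independent of $u_{j,a}$, which is a uniform unit vector in a space of dimension $d-2M+1$. Consider the points of its first $N$ responses, and its output if it stops by then. By Chebyshev's inequality, each has $|y_{j,a}|\ge1$ with probability at most $16R^2/(d-2M+1)$. Suppose none does, and the true run has at most $N$ responses and never reveals $(j,a)$. Then the two runs coincide by induction, and $|y_{j,a}(\hat w)|<1$.

The total failure probability is at most $1/32+32M(N+1)R^2/(d-2M+1)$.
\end{proof}

\subsection{Part (a)}

Let $A_j(\Theta)$ be the probability, under $t^{(1)}$ and over $U$, that $y_{j,1}(\hat w)>1$. If column $j$ of $\Theta$ is all zeros, then $(j,1)$ is never revealed and $A_j\le1/16$. If it is all ones, then $(j,0)$ is never revealed. By Markov's inequality, $\|\nabla f(\hat w)\|<4\sqrt\eps$ with probability at least $15/16$. So Lemmas~\ref{lem:hard} and~\ref{lem:hide} give $A_j\ge7/8$.

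We bound the influence of client $i$ in the profile where it is slowest. Let $N_{ij}(\Theta)$ be its expected number of responses in region $j$ under $t^{(i)}$. The regions are disjoint, so
\begin{equation}\label{eq:count}
\sum_jN_{ij}(\Theta)\le T(t^{(i)})/\tmax .
\end{equation}
Let $\Theta'$ be $\Theta$ with entry $(i,j)$ flipped. Coupled runs on $\Theta$ and $\Theta'$ under $t^{(i)}$ agree until client $i$ responds in region $j$ with $\xi=1$. Switching between $t^{(i)}$ and $t^{(1)}$ costs at most $\delta$ on each instance. Hence
\[
|A_j(\Theta)-A_j(\Theta')|\le qN_{ij}(\Theta)+2\delta .
\]

Draw $z_1,\dots,z_M$ independently and uniformly from $[0,1]$, and then draw independent $\theta_{ij}\sim\mathrm{Bernoulli}(z_j)$. Differentiating the product measure gives
\[
\frac{\partial}{\partial z_j}\E[A_j\mid z]=\sum_i\E\big[A_j|_{\theta_{ij}=1}-A_j|_{\theta_{ij}=0}\ \big|\ z\big]\le q\sum_i\E[N_{ij}\mid z]+2n\delta .
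\]
Integrate over $z$. The left side gives at least $\frac78-\frac1{16}>\frac34$, and $2n\delta\le\frac14$. So $q\sum_i\E N_{ij}\ge\frac12$ for every $j$. Summing over $j$ and using \eqref{eq:count},
\[
\sum_iT(t^{(i)})\ge\frac{\tmax M}{2q}.
\]
Now apply \eqref{eq:Mq}. \qed

\subsection{Part (b)}

Here we can give each client its own block of variables, $w=(w_1,\dots,w_n)$. Let $\tilde F_1,\dots,\tilde F_n$ be independently rotated copies of the function above with $\theta=0$, scaled for the parameters $(L,\Delta/n,\sigma/n,\eps/n)$. Set $F_i(w)=n\tilde F_i(w_i)$ and multiply the oracles by $n$. Then $f=\sum_i\tilde F_i(w_i)$ is interior for Assumptions~\ref{as:var}--\ref{as:smooth}, and \eqref{eq:Mq} reads
\[
\frac Mq\ge c_4\frac{L\Delta}{\eps}\Big(1+\frac{\sigma^2}{n\eps}\Big).
\]

Say that block $i$ is solved if $\|\nabla\tilde F_i(\hat w_i)\|<4\sqrt{\eps/n}$. By Markov's inequality, under $t^{(1)}$ the probability of this, averaged over $i$, is at least $15/16$. If block $i$ is evaluated under $t^{(i)}$ instead, the average is at least $15/16-\delta\ge7/16$.

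Apply Lemmas~\ref{lem:hard} and~\ref{lem:hide} to block $i$, treating the other blocks as the algorithm's own randomness. Outside an event of probability $1/16$, solving it requires $M$ responses with $\xi=1$ from client $i$. By Markov's inequality again,
\[
\frac7{16}\le\frac1{16}+\frac1n\sum_i\frac{q\,T(t^{(i)})}{M\tmax},
\]
which proves the bound. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Bounded noise}

We use the notation of Section~\ref{sec:alg}.

\begin{lemma}\label{lem:cal}
Calibrated updates are well defined and satisfy \eqref{eq:cal}. Producing $k$ of them takes at most $m((1+\eta)k+E)$ gradients, where $E\ge0$ is an integer with $\Pr(E>x)\le e^{-x/2}$ for all integers $x\ge0$.
\end{lemma}

\begin{proof}
A probe is positive semidefinite, has mean $C_i$ and has norm at most $2K^2$. Its mean squared Frobenius error is at most $4K^4/m_0$. So it is bad with probability $\beta\le16K^4/(m_0\eta^2)\le1/(4A)$.

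Let $N_k$ be the total number of sequential probes used by $k$ updates. This is the first time that the number of probes equals $A(k+\text{number of bad probes})$. For an integer $x$, the event $N_k>Ax$ forces more than $x-k$ bad probes among the first $Ax$. By Chernoff's bound its probability is at most $e^{(e-1)x/4-x+k}\le e^{k-x/2}$. So $E=(N_k/A-2k)_+$ has the stated tail. The number of gradients is $km+2m_0(k+N_k)\le m((1+\eta)k+E)$.

For a single update, $N$ is the hitting time of zero for a walk that starts at $A$. The walk steps by $A-1$ on a bad probe and by $-1$ otherwise. We use the hitting time theorem \cite{hitting}: a walk from $a\ge1$ with i.i.d.\ integer steps at least $-1$, conditioned to be at zero at time $N$, first hits zero at that time with probability $a/N$.

Thus $\frac AN\binom NS$ patterns stop with $S$ bad probes, and they are equally likely. For $S\ge1$, exactly $\frac{2A-1}{N-1}\binom{N-1}{S-1}$ of them begin with a bad probe. So the conditional probability of beginning with a bad probe is
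\[
\hat\beta=\frac{(2A-1)S}{A(N-1)},
\]
and $\E\hat\beta=\beta$. Also $\hat\beta\le2/A$, because $N-1\ge AS$. Given a pattern with $S\ge1$, the probe $Y_1$ has the law of a probe conditioned to be bad. Therefore $\E\tilde C=C_i$ and
\[
0\preceq\tilde C\preceq(1+\eta/2+4K^2/A)I\preceq(1+\eta)I .
\]
The two terms of $X$ are independent, and \eqref{eq:cal} follows.
\end{proof}

\begin{lemma}\label{lem:exact}
For a universal $c_0\ge1$, Algorithm~\ref{alg:server} is well defined, with $\int D=0$ and $|D|\le\delta_jB$. In the coordinates of Section~\ref{sec:split}, its output has the law of $\frac1n\sum_i\mu_i+G_0+U$, for independent $G_0\sim N(0,I)$ and $U\sim\rho$. Let $\ell$ be the phase of the chosen split, with $\ell=0$ if $j=0$. Then client $i$ supplies at most $2^\ell k_i+1$ updates, and $\E2^\ell\le1+\eta$.
\end{lemma}

\begin{proof}
\emph{Probabilities and cost.} Let $\lambda_i=\|\Omega_i\|/(n^2k_i)$. By \eqref{eq:quota}, $\lambda_i\le1$ and $\sum_i\lambda_i\le d$. So $r_j\le K_1/\sqrt{k_0}\le h$. In phase $\ell$, client $i$ has $2^{\ell-1}k_i$ splits, each of weight $1/(2^{\ell-1}nk_i)$. Hence
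\[
\sum_{j\text{ in phase }\ell}\delta_j=c_0(K_1/h)^3\,4^{1-\ell}\sum_i\lambda_i^{3/2}k_i^{-1/2}\le\eta4^{-\ell}.
\]
This gives $\delta_0>0$ and $\E2^\ell\le1+\eta$. The count of updates follows from the construction. All Gaussian covariances are positive semidefinite by \eqref{eq:quota}, since splitting only increases them.

\emph{Size of the correction.} The function $\sqrt{1+\|z\|^2}$ is $1$-Lipschitz, and its second and third derivatives have universally bounded norms. Therefore
\[
\rho(z+x)\le e^{\|x\|/h}\rho(z),\qquad \|\nabla^k\rho(z)\|=O(h^{-k})\rho(z)\quad(k\le3).
\]
Write $r=r_j$ and $u=z-Y-\alpha\bar X$. We have $\|v\|\le r$, $\|\alpha(X''-\bar X)\|\le2r$ and $\E vv^\top=\Gamma$. In particular $\tr\Gamma\le r^2$. Taylor's theorem gives
\[
\rho_{\bar X}(z)-\tfrac12(\rho_X+\rho_{X'})(z)=-\tfrac12\langle\nabla^2\rho(u),vv^\top\rangle+O(r^3/h^3)\rho(u).
\]
Both $\nabla^2B(z)$ and $\nabla^2\rho_{X''}(z)$ are within $O(r/h^3)\rho(u)$ of $\nabla^2\rho(u)$. So the second-order terms in \eqref{eq:D} cancel, and $|D(z)|=O(r^3/h^3)\rho(u)$. Since $B(z)\ge\rho(u)/e$, we get $|D|\le\delta_jB$ for a universal $c_0$. Also $\int D=0$, because translates of $\rho$ integrate to one and their second derivatives integrate to zero. As $P_{j-1}+s\delta_j\le1$, the algorithm samples from a probability density, and this density is at most $2B$.

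\emph{The output law.} Let $H_j$ be the density of the estimate after $j$ splits, and let $H_{j,s}=\E B$. Split $j$ raises the covariance of $G$ by exactly $\Gamma$. So $H_{j,0}=H_{j-1}$ and $H_{j,1}=H_j$. Differentiate the mixture weights in $B$, and use the heat equation for the Gaussian part of $Y$:
\[
\partial_sH_{j,s}=\E\big[\rho_{\bar X}-\tfrac12(\rho_X+\rho_{X'})+\tfrac12\langle\nabla^2B,\Gamma\rangle\big]=\E D .
\]
The last equality holds because $\Gamma-vv^\top$ has mean zero and is independent of $(Y,X'')$. The output density is therefore
\[
\delta_0H_0+\sum_{j\ge1}\int_0^1\big(\delta_jH_{j,s}+(P_{j-1}+s\delta_j)\partial_sH_{j,s}\big)ds
=\delta_0H_0+\sum_{j\ge1}(P_jH_j-P_{j-1}H_{j-1})=\lim_jP_jH_j .
\]
We have $P_j\to1$ and $\sum_{\text{slots}}\alpha^2\Omega_{\text{owner}}\to0$. So $\sum\alpha X+G$ converges in law to $\frac1n\sum_i\mu_i+G_0$. Since $\rho$ is bounded and continuous, $H_j$ converges pointwise to the claimed density.
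\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
The quotas are fixed before the gradients are drawn. The output is a function of the quotas, the gradient streams and the server's coins, and arrival times do not enter. By Lemma~\ref{lem:exact}, its law does not depend on the quotas either.

The unnormalized density of $U$ lies between $e^{-1}e^{-\|z\|/h}$ and $e^{-\|z\|/h}$. So $\E\|U\|^2\le e\,d(d+1)h^2$, and $\operatorname{Cov}U\preceq\eta I$ by rotational symmetry. In the original coordinates the error therefore has covariance at most $\eps V$.

If $\tilde t=t$, then Lemma~\ref{lem:cal} shows that client $i$ finishes within time
\[
t_im\big((1+\eta)(2^\ell k_i+1)+E_i\big)\le2^\ell\Big((1+\eta)^3\frac{\Lambda_V(t)}\eps+2m(k_0+2)\tmax\Big)+m\tmax E_i .
\]
A union bound gives $\E\max_iE_i\le2\log n+4$. Hence $T(t)\le(1+\eta)^4\Lambda_V(t)/\eps+O(mk_0)\tmax\log(2n)$. Both $m$ and $k_0$ are polynomially bounded in $d,K,1/\eta$. Replace $\eta$ by $\eta/15$.
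\end{proof}

\subsection{More than two moments}\label{app:moments}

We prove part (b) by a reduction to bounded noise that does not depend on the speeds. Fix $\eta\in(0,\frac12)$. Group each client's gradients into batches of a common size $b$, and measure batch means in the coordinates $x\mapsto\sqrt b\,\Sigma_i^{-1/2}x$. Keep the client's first batch mean as a center. Project each later batch mean onto the ball of radius $R$ about that center. Given the centers, the projected means form independent i.i.d.\ streams, and each sample is within $2R$ of its mean.

Let $\omega_b$ be the supremum, over admissible noise laws, of the Wasserstein-2 distance between a normalized batch mean and the Gaussian with the same mean and covariance. Then $\omega_b\to0$. Indeed, any sequence of laws with $b\to\infty$ has a subsequence along which the covariances converge. Since $p>2$, Lyapunov's central limit theorem applies along it. Weak convergence together with convergence of second moments gives Wasserstein-2 convergence.

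A $1$-Lipschitz function of a Gaussian with covariance at most $I$ has variance at most $1$, by the Poincar\'e inequality. Projection is $1$-Lipschitz. So for \emph{every} center, the projected mean has covariance at most $(1+\omega_b)^2I$. This is at most $(1+\eta)I$ for large $b$.

We can therefore apply part (a) conditionally on the centers. Use the bounds $(1+\eta)\Sigma_i/b$, the constant $2R$ in place of $K$, the times $bt_i$ and the accuracy $(1-\eta)\eps$. The output is the average of the conditional means plus independent noise of a fixed law. So its law does not depend on speeds or delays.

It remains to control the bias. Let $\gamma(R)=\|(\sqrt2\|G_0\|-R)_+\|_{L^2}$, which decays faster than every power of $R$. Projection moves a point $x$ by $(\|x-\text{center}\|-R)_+$. Coupling both points to independent Gaussians bounds the $L^2$ norm of this distance by $\gamma(R)+2\omega_b$.

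Take $b=\lceil\gamma(R)/\eps\rceil$. For fixed $R$ and small $\eps$ we have $2\omega_b\le\gamma(R)$. The mean squared bias in the original coordinates is then at most $4\gamma(R)\eps\max_i\|\Sigma_i\|$. The time is at most
\[
\frac{(1+\eta)^2}{1-\eta}\frac{\Lambda_V(t)}\eps+\big(1+C\log(2n)\big)\frac{2\gamma(R)}\eps\tmax ,
\]
where $C$ is polynomial in $R$. Choose $R$ so large that the squared bias is at most $\eta\eps$ and, by \eqref{eq:order}, the last term is at most $\eta\Lambda_V(t)/\eps$. The rule is then $\eps$-accurate for all small $\eps$. Since $\eta$ was arbitrary, part (b) follows. \qed

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

\emph{Part (a).} Let $F_i(w)=\frac12\|w-\mu_i\|^2$ with $\mu_i=\Sigma_i^{1/2}\theta_i$. Let $g_i(w)=w-\Sigma_i^{1/2}e$, where $e$ has independent $\pm1$ coordinates with mean vector $\theta_i$. Assumption~\ref{as:shape} holds. Learning, and aggregation at $w=0$, both amount to producing an estimate $\hat\mu$ of $\mu=\frac1n\sum_i\mu_i$ with mean squared error at most $\eps$.

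Set $k=2/\eta$ and give the numbers $(1+\theta_{il})/2$ independent $\mathrm{Beta}(\frac{k-1}2,\frac{k-1}2)$ priors, so that $\E\theta_{il}^2=1/k$. Suppose the run stops with $N_i$ samples from client $i$. Whatever the sampling and stopping rule, the posterior is a product of Beta laws. If $\hat\theta_{il}$ is the posterior mean, the posterior variance is $(1-\hat\theta_{il}^2)/(N_i+k)$. By Cauchy--Schwarz and $\E\hat\theta_{il}^2\le1/k$,
\[
\E\frac{1-\hat\theta_{il}^2}{N_i+k}\ge\frac{\big(\E(1-\hat\theta_{il}^2)^{1/2}\big)^2}{\E N_i+k}\ge\frac{(1-1/k)^2}{\E N_i+k}\ge\frac{(1-\eta)\,t_i}{T(t)+k\tmax}.
\]
The Bayes error matrix $E=\E(\hat\mu-\mu)(\hat\mu-\mu)^\top$ dominates the expected posterior covariance of $\mu$. Hence
\begin{equation}\label{eq:bayes}
E\succeq\frac{1-\eta}{n^2(T(t)+k\tmax)}\sum_it_i\Sigma_i,\qquad \tr E\le\eps .
\end{equation}
By speed-invariance, $E$ does not depend on $t$. Take $V=E/\tr E$. Then $\eps V\succeq E$, and (a) follows.

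Without invariance, taking traces in \eqref{eq:bayes} still gives $T(t)\ge(1-\eta)\Lambda_*(t)/\eps-2\tmax/\eta$. Conversely, averaging $\lceil\Lambda_*(t)/(\eps t_i)\rceil$ gradients from client $i$ is $\eps$-accurate and takes time at most $\Lambda_*(t)/\eps+\tmax$. This justifies the benchmark in the definition of price.

\emph{Part (b).} The inequality $\Lambda_V(t)\le a\Lambda_*(t)$ says that $\sum_it_i\Sigma_i\preceq a\,(\sum_it_i\tr\Sigma_i)\,V$. It holds for all $t$ if and only if $aV\succeq\Sigma_i/\tr\Sigma_i$ for all $i$. With $W=aV$ this gives
\[
\min_V\sup_t\Lambda_V(t)/\Lambda_*(t)=\Pi .
\]
Theorem~\ref{thm:upper} attains this price. By part (a) and \eqref{eq:order}, every speed-invariant rule has $\sup_t\eps T(t)/\Lambda_*(t)\ge(1-\eta)\Pi-O(\eps/\eta)$. So no smaller price is possible.

The matrices $I$ and $\sum_i\Sigma_i/\tr\Sigma_i$ are feasible in \eqref{eq:Pi}, so $\Pi\le\min(n,d)$. Every feasible $W$ has trace at least one. Equality forces $W=\Sigma_i/\tr\Sigma_i$ for all $i$.

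\emph{Part (c).} Let $q=16\eps/\sigma^2\le1$ and $\theta\in\{0,1\}^n$. Take $F_i(w)=\frac12(w-4\sqrt\eps\,\theta_i)^2$ and $g_i(w)=w-4\sqrt\eps\,\theta_i\xi/q$, with $\xi\sim\mathrm{Bernoulli}(q)$. The variance is at most $\sigma^2$.

The probability that $\hat\mu>2\sqrt\eps$ is at most $\frac14$ when all $\theta_i=0$, and at least $\frac34$ when all $\theta_i=1$. It does not depend on the profile. Evaluating it under $t^{(i)}$ shows that flipping $\theta_i$ changes it by at most $qT(t^{(i)})/\tmax$. Hence $\frac1n\sum_iT(t^{(i)})\ge\tmax\sigma^2/(32n\eps)$. Here $\Lambda_*(t)=\tavg\sigma^2/n$, and $\sup_t\tmax/\tavg=n$. So the price is at least $n/32$. Synchronous averaging has price $n$. \qed

\section{Proof of Theorem~\ref{thm:conv}}

Both algorithms call the rule of Theorem~\ref{thm:upper} repeatedly with fresh gradients. Given the whole past, the law of each output depends only on the current point. So the law of the trajectory does not depend on timing.

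\emph{Part (a).} Use accuracy $\eps/2$, slack $\eta=\frac12$ and the optimal shape, for which $\Lambda_V(t)\le\Pi\,\tavg\sigma^2/n$. Set $w_0=0$ and $w_{k+1}=w_k-\hat g_k/L$. Smoothness gives
\[
f(w_{k+1})\le f(w_k)-\frac1{2L}\|\nabla f(w_k)\|^2+\frac1{2L}\|\hat g_k-\nabla f(w_k)\|^2 .
\]
With $N=\lceil4L\Delta/\eps\rceil$ we get $\frac1N\sum_{k<N}\E\|\nabla f(w_k)\|^2\le2L\Delta/N+\eps/2\le\eps$. Output a uniformly random one of these iterates. The time is $N$ times the bound of Theorem~\ref{thm:upper}.

\emph{Part (b).} We use the usual Polyak--Ruppert averaging argument. Fix $\eta$. By \eqref{eq:order}, there is an accuracy $\eps_0$ at which one call takes expected time at most $(1+2\eta)\Lambda_V(t)/\eps_0$ for all $t$. Run $w_{k+1}=w_k-\gamma(\nabla f(w_k)+Z_k)$ with $\gamma=N^{-3/4}$, where the $Z_k$ are the i.i.d.\ errors of the calls. Discard $\lceil N^{7/8}\rceil$ iterates and output the mean $\bar w$ of the next $N$.

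For independent $X,Y$ with $\E Y=0$, expanding the fourth power gives $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Y\|_{L^4}^2$. If $f$ is $\lambda$-strongly convex with minimizer $w^*$, then for large $N$,
\[
\|w_{k+1}-w^*\|_{L^4}^2\le(1-\gamma\lambda)^2\|w_k-w^*\|_{L^4}^2+O(\gamma^2).
\]
So $\|w_k-w^*\|_{L^4}^2=O(\gamma)$ after the discarded iterates.

Summing the recursion over the $N$ averaged iterates shows that $\frac1N\sum_k\nabla f(w_k)$ equals $-\frac1N\sum_kZ_k$, up to an $L^2$ error $O(\gamma^{-1/2}/N)$. Expanding the gradient about $w^*$ and using the Lipschitz Hessian, $\nabla f(\bar w)$ differs from $\frac1N\sum_k\nabla f(w_k)$ by $O(\gamma)$ in $L^2$. Both errors are $o(N^{-1/2})$. Hence $\E\|\nabla f(\bar w)\|^2\le(1+o(1))\eps_0/N$. Take $N=\lceil(1+\eta)\eps_0/\eps\rceil$, let $\eps\to0$, and then let $\eta\to0$. \qed

\end{document}
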